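# A Short Proof of the Convergence of Proximal Alternating Minimization for Spherical Biquadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen and Qi recently showed that proximal alternating minimization (PAM) for spherical biquadratic programming in $\mathbb R^m\times\mathbb R^n$ converges to a KKT point at an explicit rate. Their argument rests on Kurdyka–Łojasiewicz (KL) convergence theory and on the effective gradient inequality of D'Acunto and Kurdyka. We give a short proof that uses neither. The inequality we need is derived directly from a penalty problem, a count of monomials and the classical Newton–Puiseux expansion. The proof also covers vanishing proximal parameters, and it raises the exponent of the rate from $1/(4\cdot81^{m+n}-2)$ to $1/(2\cdot36^{m+n})$.

**Keywords** Biquadratic polynomial programming · Proximal alternating minimization · Convergence rate · Puiseux series

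## 1 Introduction

Block methods are attractive for polynomial optimization over spheres because their subproblems can often be solved in closed form. A basic model is biquadratic polynomial programming (BPP):
$$
\min\ f(\mathbf x,\mathbf y)\quad\text{s.t.}\quad \|\mathbf x\|=\|\mathbf y\|=1,\quad \mathbf x\in\mathbb R^m,\ \mathbf y\in\mathbb R^n,
$$
where $f$ is a quadratic form in each of $\mathbf x$ and $\mathbf y$. Ling et al. [10] proved that this problem is NP-hard.

Chen et al. [6] replaced the BPP by a multilinear problem on four spheres, introduced a proximal alternating minimization (PAM) algorithm for it, and obtained subsequential convergence. Recently, Chen, Chen and Qi [5, Theorems 9 and 11] showed that the whole PAM sequence $\{\mathbf t^{(k)}\}$ converges to a KKT point $\bar{\mathbf t}$, with
$$
\|\mathbf t^{(k)}-\bar{\mathbf t}\|=O\big(k^{-\tau/(1-2\tau)}\big),\qquad \tau=\frac1{4\cdot81^{m+n}}.\tag{1}
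$$
This is the theorem that we reprove. Their argument passes to a nonsmooth reformulation and invokes the convergence theorem of Attouch, Bolte and Svaiter [4], the rate estimates of Attouch and Bolte [3], and the effective Łojasiewicz gradient inequality of D'Acunto and Kurdyka [7].

Without proximal terms, PAM is the higher-order power method. Uschmajew [11] gave a concise convergence proof for that method by converting it to alternating least squares and applying the theorem of Absil, Mahony and Andrews [1]. Later, Hu and Li [8] obtained a sublinear rate that is explicit in the order and the dimensions. In this line of work, too, the deep step is a Łojasiewicz inequality taken from the literature.

In this paper, we keep the classical outline of a descent estimate followed by a gradient inequality, but we prove the inequality, with its exponent, by a short direct argument. Our contributions are as follows.

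(1) We give a complete proof of convergence and of (1) whose only quoted result is the Newton–Puiseux theorem. It needs no subdifferentials, KL theory, semialgebraic geometry or Bézout theorem. Our inequality (Theorem 1) holds on the whole feasible set, so there is also no need to study cluster points or to trap the iterates near one.

(2) The proof treats all proximal parameters $\gamma_i\ge0$ together. The descent estimate in [5] has the constant $\frac12\min_i\gamma_i$, which vanishes for the default parameters of the experiments there.

(3) The resulting rate (Theorem 2) and KL exponent (Corollary 1) are better than those of [5].

Section 2 fixes notation and recalls Puiseux series. Section 3 describes the model and proves the gradient inequality. Section 4 contains the algorithm and the main theorem, and Section 5 closes with two questions.

## 2 Preliminaries

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. An $m\times n$ biquadratic tensor is a real array $\mathcal A=(a_{ijkl})$, indexed by $i,k\in[m]$ and $j,l\in[n]$, with $a_{ijkl}=a_{kjil}=a_{ilkj}$. Its Frobenius norm is $\|\mathcal A\|_F$, and $\mathcal A\mathbf{uvwz}=\sum a_{ijkl}u_iv_jw_kz_l$.

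A *Puiseux series in $s^{1/e}$*, where $e$ is a positive integer, is a series $\phi(s)=\sum_{l\ge l_0}c_ls^{l/e}$, with $l_0\in\mathbb Z$ and $c_l\in\mathbb C$, that converges for small $s>0$. Such series can be added, multiplied and differentiated termwise, and a nonzero one is asymptotic to its leading term. Hence a Puiseux series that vanishes along a sequence $s_j\to0^+$ is zero. One that is bounded along such a sequence has no negative powers, and so satisfies $s\phi'(s)\to0$ as $s\to0^+$.

**Lemma 1** (Newton–Puiseux; see [2, Chapter 8, §2]). *Let $P(s,y)$ be a nonzero polynomial of degree at most $D$ in $y$. There are finitely many Puiseux series, each in $s^{1/e}$ for some $e\le D$, whose values include all roots of $P(s,\cdot)$ for every sufficiently small $s>0$.*

## 3 Spherical biquadratic programming

Let $f(\mathbf x,\mathbf y)=\mathcal A\mathbf{xyxy}$. Throughout, we put
$$
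N=2(m+n),\qquad D=6^N=36^{m+n},\qquad \sigma=\frac1{2D+2}.
$$
Let $\mathbb D\subset\mathbb R^N$ consist of all $\mathbf t=(\mathbf t_1,\mathbf t_2,\mathbf t_3,\mathbf t_4)=(\mathbf u,\mathbf v,\mathbf w,\mathbf z)$ with unit vectors $\mathbf u,\mathbf w\in\mathbb R^m$ and $\mathbf v,\mathbf z\in\mathbb R^n$. Thus $\|\mathbf t\|=2$ on $\mathbb D$. The multilinear model of [5, 6] is
$$
\min_{\mathbf t\in\mathbb D}\ F_\alpha(\mathbf t)=\mathcal A\mathbf{uvwz}-\alpha\langle\mathbf u,\mathbf w\rangle\langle\mathbf v,\mathbf z\rangle.\tag{2}
$$
A point $\mathbf t\in\mathbb D$ is a KKT point of (2) if each block gradient $\nabla_iF_\alpha(\mathbf t)$ is a multiple of $\mathbf t_i$.

**Remark 1.** For $\alpha\ge\|\mathcal A\|_F$, the minimizers of (2) yield minimizers of the BPP [5, Theorem 7]. We do not use this fact, but it can be seen quickly. View $\mathcal A$ as a symmetric matrix $A$ with rows $(i,j)$ and columns $(k,l)$, and put $\mathbf e=\mathbf u\otimes\mathbf v-\mathbf w\otimes\mathbf z$. On $\mathbb D$,
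$$
2\big(F_\alpha(\mathbf t)+\alpha\big)-f(\mathbf u,\mathbf v)-f(\mathbf w,\mathbf z)=\mathbf e^\top(\alpha I-A)\mathbf e\ge0.
$$
The points $(\mathbf x,\mathbf y,\mathbf x,\mathbf y)$ show that $\min F_\alpha+\alpha\le\min f$. So if $\mathbf t$ solves (2), then $(\mathbf u,\mathbf v)$ and $(\mathbf w,\mathbf z)$ solve the BPP. By the symmetry in $\mathbf v$ and $\mathbf z$, so do $(\mathbf u,\mathbf z)$ and $(\mathbf w,\mathbf v)$.

We now bound the objective gap by the KKT residual. The following lemma supplies both a curve to differentiate along and the number $D$.

**Lemma 2.** *Let $R_1,\dots,R_N$ be polynomials of total degree at most $5$ in $\mathbf p=(p_1,\dots,p_N)$, with coefficients in $\mathbb R[s,s^{-1}]$, and let $h\in\mathbb R[\mathbf p]$. Suppose that $s_j\to0^+$ and that each $(s_j,\mathbf p^{(j)})$ solves*
$$
p_i^6=R_i(s,\mathbf p),\qquad i\in[N].\tag{3}
$$
*Then there is a vector $\mathbf p(s)$ of Puiseux series such that $\mathbf p(s_j)=\mathbf p^{(j)}$ along a subsequence, and $h(\mathbf p(s))$ is a Puiseux series in $s^{1/e}$ for some $e\le D$.*

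*Proof.* Replacing a factor $p_i^6$ of a monomial by $R_i$ lowers its total degree in $\mathbf p$. Hence, on the solutions of (3), every polynomial agrees with an $\mathbb R[s,s^{-1}]$-linear combination of the $D=6^N$ monomials whose exponents are all at most $5$.

Let $g$ be one of $p_1,\dots,p_N,h$. The $D+1$ combinations representing $1,g,\dots,g^D$ are linearly dependent over the field $\mathbb R(s)$. Clearing denominators gives a nonzero polynomial $P_g(s,y)$, of degree at most $D$ in $y$, such that $P_g(s_j,g(\mathbf p^{(j)}))=0$ for all $j$.

By Lemma 1, we may pass to a subsequence on which, for each of these $g$, we have $g(\mathbf p^{(j)})=\phi_g(s_j)$ for a fixed Puiseux series $\phi_g$ in $s^{1/e_g}$ with $e_g\le D$. Put $\mathbf p(s)=(\phi_{p_1}(s),\dots,\phi_{p_N}(s))$. The series $h(\mathbf p(s))$ and $\phi_h(s)$ agree along the subsequence, so they are equal. ∎

**Theorem 1** (Gradient inequality). *Let $F$ be a homogeneous quartic polynomial on $\mathbb R^N$ and let $\lambda\in\mathbb R$. There is $C>0$ such that*
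$$
|F(\mathbf t)-\lambda|^{1-\sigma}\le C\,\|\nabla F(\mathbf t)-\lambda\mathbf t\|\qquad\text{whenever }\|\mathbf t\|=2.\tag{4}
$$

*Proof.* Let $B=\{\mathbf p\in\mathbb R^N:\|\mathbf p\|\le3\}$ and define
$$
h(\mathbf p)=F(\mathbf p)-\lambda-\tfrac\lambda2\big(\|\mathbf p\|^2-4\big),\qquad q(\mathbf p)=\|\nabla h(\mathbf p)\|^2+\big(\|\mathbf p\|^2-4\big)^2.
$$
Then $\nabla h(\mathbf p)=\nabla F(\mathbf p)-\lambda\mathbf p$ and $\deg q\le6$. Moreover, $h$ vanishes wherever $q$ does, because at such a point Euler's identity gives $4F(\mathbf p)=\langle\nabla F(\mathbf p),\mathbf p\rangle=4\lambda$.

It suffices to find $K>0$ such that
$$
s\,h(\mathbf p)-q(\mathbf p)\le Ks^{2+1/D}\qquad\text{for all }s>0,\ \mathbf p\in B.\tag{5}
$$
Indeed, let $\|\mathbf t\|=2$ and $h(\mathbf t)>0$. The choice $s=\big(h(\mathbf t)/(2K)\big)^{D/(D+1)}$ in (5) gives $q(\mathbf t)\ge s\,h(\mathbf t)/2$. The right side is a constant multiple of $h(\mathbf t)^{2-2\sigma}$, so (4) follows. Points with $h(\mathbf t)<0$ are handled by passing to $(-F,-\lambda)$.

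Suppose that no such $K$ exists. Then $s_j^{-2-1/D}\max_B(s_jh-q)\to+\infty$ for some $s_j>0$. Since $h$ is bounded on $B$ and $q\ge0$, we have $s_j\to0$. Let $\mathbf p^{(j)}$ maximize the perturbed function
$$
s_jh(\mathbf p)-q(\mathbf p)-s_j^3\sum_{i=1}^Np_i^7\tag{6}
$$
over $B$. The last term is $O(s_j^3)$ uniformly on $B$, and $3\ge2+1/D$. So we still have $s_j^{-2-1/D}(s_jh-q)(\mathbf p^{(j)})\to+\infty$. After dropping finitely many $j$, this gives
$$
q(\mathbf p^{(j)})<s_jh(\mathbf p^{(j)})\qquad\text{and}\qquad \frac{h(\mathbf p^{(j)})}{s_j^{1+1/D}}\to+\infty.\tag{7}
$$

In particular, $q(\mathbf p^{(j)})\to0$. Hence $\|\mathbf p^{(j)}\|\to2$, and $h(\mathbf p^{(j)})\to0$ by compactness. For large $j$ the maximizer is therefore interior to $B$, and $(s_j,\mathbf p^{(j)})$ solves
$$
7s^3p_i^6=\frac{\partial(sh-q)}{\partial p_i}(\mathbf p),\qquad i\in[N].
$$
This system has the form (3). Take the subsequence and the curve $\mathbf p(s)$ given by Lemma 2. Since $0<h(\mathbf p^{(j)})\to0$, the series $h(\mathbf p(s))$ has a leading term $\beta s^\nu$ with $\beta\ne0$ and $\nu>0$. Since the $\mathbf p^{(j)}$ are bounded, $s\,\mathbf p'(s)\to0$. Along $s=s_j$, the chain rule and the first part of (7) now give
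$$
\nu|\beta|s^\nu\sim\Big|s\frac{d}{ds}h(\mathbf p(s))\Big|\le\sqrt{q(\mathbf p(s))}\;\|s\,\mathbf p'(s)\|=o\big(s^{(1+\nu)/2}\big).
$$
Thus $\nu>1$. By Lemma 2, $\nu$ is a fraction with denominator at most $D$, so $\nu\ge1+1/D$. This contradicts the second part of (7). ∎

**Remark 2.** Several ingredients of this proof are known. The deformation by pure powers and the reduction to finitely many monomials were used by Jeronimo and Perrucci [9, §2.1] to bound minima of integer polynomials. Comparing orders along a curve is a classical route to Łojasiewicz inequalities; see, e.g., [12, §2.2]. Examining the points where the gradient is smallest on a level set is the ridge-and-valley idea behind [7].

The simplification comes from the single penalty problem (6). Its last term is too small to affect (5), yet it puts the optimality conditions in the form (3) for every $F$. No genericity argument or curve selection lemma is then required.

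## 4 Proximal alternating minimization algorithm

We recall the iteration of [5, 6]. The extraction of a pair $(\mathbf x,\mathbf y)$ and the stopping test do not affect the iterates, so we omit them and consider the infinite sequence.

**Algorithm 1** (PAM for (2)). Fix $\alpha\in\mathbb R$, $\gamma_1,\dots,\gamma_4\ge0$ and $\mathbf t^{(0)}\in\mathbb D$. For $k=0,1,2,\dots$, and for $i=1,2,3,4$ in turn, choose
$$
\mathbf t_i^{(k+1)}\in\arg\min_{\|\mathbf b\|=1}\Big[F_\alpha\big(\mathbf t_1^{(k+1)},\dots,\mathbf t_{i-1}^{(k+1)},\mathbf b,\mathbf t_{i+1}^{(k)},\dots,\mathbf t_4^{(k)}\big)+\frac{\gamma_i}2\|\mathbf b-\mathbf t_i^{(k)}\|^2\Big].
$$

If $\gamma_i=0$ and the function being minimized is identically zero, the block is left unchanged, as in [5, Remark 2]. In every other case, any minimizer is allowed.

The current block is feasible for its subproblem, so no update increases $F_\alpha$. As $\mathbb D$ is compact, we may define
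$$
\lambda=\lim_{k\to\infty}F_\alpha(\mathbf t^{(k)}),\qquad r_k=F_\alpha(\mathbf t^{(k)})-\lambda\ge0,\qquad d_k=\|\mathbf t^{(k+1)}-\mathbf t^{(k)}\|.
$$

**Lemma 3.** *There are $c,M>0$ such that, for all $k$,*

(i) $r_k-r_{k+1}\ge c\,d_k^2$;

(ii) $\|\nabla F_\alpha(\mathbf t^{(k)})-\lambda\mathbf t^{(k)}\|\le M(d_k+r_k)$.

*Proof.* Consider the update of block $i$ from $\mathbf b^-=\mathbf t_i^{(k)}$ to $\mathbf b^+=\mathbf t_i^{(k+1)}$. Let $\mathbf t^+\in\mathbb D$ be the point just after it, and let $\mathbf g=\nabla_iF_\alpha(\mathbf t^+)$. By multilinearity, the subproblem minimizes
$$
\langle\mathbf g,\mathbf b\rangle+\tfrac{\gamma_i}2\|\mathbf b-\mathbf b^-\|^2=\gamma_i-\langle\gamma_i\mathbf b^--\mathbf g,\mathbf b\rangle
$$
over unit vectors $\mathbf b$. Therefore
$$
\mathbf g=\gamma_i\mathbf b^--\rho\,\mathbf b^+,\qquad\text{where }\rho=\|\gamma_i\mathbf b^--\mathbf g\|.\tag{8}
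$$

(i) By (8), the update lowers $F_\alpha$ by exactly
$$
\langle\mathbf g,\mathbf b^--\mathbf b^+\rangle=\frac{\gamma_i+\rho}2\,\|\mathbf b^+-\mathbf b^-\|^2.
$$
If $\gamma_i=0$ and the block moves, then $\rho>0$ and $F_\alpha(\mathbf t^+)=\langle\mathbf g,\mathbf b^+\rangle=-\rho$. Since $F_\alpha$ never increases, $\rho$ is at least its value at the first update of this kind. Hence $\gamma_i+\rho$ has a positive lower bound over all updates that move a block. Summing over the four blocks gives (i).

(ii) The component of $\mathbf g-\lambda\mathbf b^+$ along $\mathbf b^+$ is $F_\alpha(\mathbf t^+)-\lambda\in[0,r_k]$. By (8), its component orthogonal to $\mathbf b^+$ equals that of $\gamma_i(\mathbf b^--\mathbf b^+)$. So
$$
\|\nabla_iF_\alpha(\mathbf t^+)-\lambda\mathbf t_i^+\|\le r_k+\gamma_id_k.
$$
The polynomial map $\mathbf t\mapsto\nabla F_\alpha(\mathbf t)-\lambda\mathbf t$ is Lipschitz on $\mathbb D$, and $\|\mathbf t^+-\mathbf t^{(k)}\|\le d_k$. Summing over the four blocks gives (ii). ∎

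The main theorem now follows by the usual Łojasiewicz summation (cf. [1, 3]), which we write out.

**Theorem 2** (Global sequence convergence and rate). *Every sequence generated by Algorithm 1 satisfies $\sum_k\|\mathbf t^{(k+1)}-\mathbf t^{(k)}\|<\infty$ and converges to a KKT point $\bar{\mathbf t}$ of (2). Moreover, with $D=36^{m+n}$, there is $a>0$ such that, for all $k\ge1$,*
$$
\|\mathbf t^{(k)}-\bar{\mathbf t}\|\le a\,k^{-1/(2D)},\qquad 0\le F_\alpha(\mathbf t^{(k)})-F_\alpha(\bar{\mathbf t})\le a\,k^{-1-1/D}.
$$
*In particular, (1) holds.*

*Proof.* If some $r_k$ is zero, the sequence is constant from that index on by Lemma 3(i), and its limit is a KKT point by Lemma 3(ii). So assume that $r_k>0$ for all $k$.

Theorem 1 and Lemma 3(ii) give $r_k^{1-\sigma}\le CM(d_k+r_k)$. Since $r_k\to0$, the term $CMr_k$ is eventually at most half of the left side. Hence there are $c_1>0$ and $k_0$ such that $d_k\ge c_1r_k^{1-\sigma}$ for $k\ge k_0$. For these $k$, Lemma 3(i) yields
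$$
r_k-r_{k+1}\ge cc_1\,d_k\,r_k^{1-\sigma}\ge cc_1^2\,r_k^{2-2\sigma}.
$$
The function $r^\sigma$ is concave and $r^{2\sigma-1}$ is convex, so
$$
\begin{aligned}
r_k^\sigma-r_{k+1}^\sigma&\ge\sigma r_k^{\sigma-1}(r_k-r_{k+1})\ge\sigma cc_1\,d_k,\\
r_{k+1}^{2\sigma-1}-r_k^{2\sigma-1}&\ge(1-2\sigma)\,r_k^{2\sigma-2}(r_k-r_{k+1})\ge(1-2\sigma)\,cc_1^2.
\end{aligned}
$$
Summing the second line gives $r_k=O(k^{-1/(1-2\sigma)})=O(k^{-1-1/D})$. Summing the first then gives
$$
\sum_{j\ge k}d_j=O(r_k^\sigma)=O\big(k^{-1/(2D)}\big).
$$
Thus the sequence has finite length and converges to some $\bar{\mathbf t}\in\mathbb D$ at the stated rates. Letting $k\to\infty$ in Lemma 3(ii) gives $\nabla F_\alpha(\bar{\mathbf t})=\lambda\bar{\mathbf t}$, so $\bar{\mathbf t}$ is a KKT point. Finally, (1) follows from
$$
\frac{\tau}{1-2\tau}=\frac1{4\cdot81^{m+n}-2}<\frac1{2D}.\qquad∎
$$

The KL exponent $1-\tau$ of [5, Theorem 10] was not needed above, but Theorem 1 also improves it, because $\sigma>\tau$.

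**Corollary 1.** *Let $\varphi$ equal $F_\alpha$ on $\mathbb D$ and $+\infty$ elsewhere. For each $\bar{\mathbf t}\in\mathbb D$ there is $C'>0$ such that*
$$
|\varphi(\mathbf t)-\varphi(\bar{\mathbf t})|^{1-\sigma}\le C'\operatorname{dist}(\mathbf 0,\partial\varphi(\mathbf t))
$$
*for all $\mathbf t\in\mathbb D$ near $\bar{\mathbf t}$.*

*Proof.* The subdifferential $\partial\varphi(\mathbf t)$ consists of the vectors with blocks $\nabla_iF_\alpha(\mathbf t)+\mu_i\mathbf t_i$, where $\mu_i\in\mathbb R$. Since $\langle\nabla_iF_\alpha(\mathbf t),\mathbf t_i\rangle=F_\alpha(\mathbf t)$, its shortest element is $\nabla F_\alpha(\mathbf t)-F_\alpha(\mathbf t)\mathbf t$. With $\lambda=F_\alpha(\bar{\mathbf t})$, inequality (4) therefore gives
$$
|F_\alpha(\mathbf t)-\lambda|^{1-\sigma}\le C\operatorname{dist}(\mathbf 0,\partial\varphi(\mathbf t))+2C|F_\alpha(\mathbf t)-\lambda|.
$$
Near $\bar{\mathbf t}$, the last term is at most half of the left side. ∎

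## 5 Conclusions

We have derived the global sequence convergence of PAM, with an improved explicit rate, from one penalty problem and the Newton–Puiseux theorem. The result holds for every shift $\alpha$ and all nonnegative proximal parameters.

Two questions remain. Theorem 1 uses only that $F_\alpha$ is a homogeneous quartic. How far can multilinearity reduce the number $D$? Also, the constant $a$ comes from an argument by contradiction and is not explicit. Can it be bounded in terms of the data for structured classes, such as the biquadratic Cauchy tensors of [5]?
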